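\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{instance}{Instance}
\newcommand{\eps}{\varepsilon}

\title{Asymptotically optimal randomized algorithms for multiprocessor scheduling with testing:\\ semi-online, random order, and known optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the optimal expected competitive ratio for non-preemptive multiprocessor scheduling with testing tends to {\em exactly $2$} as the number $m$ of machines grows, for arbitrary testing times, in each of three settings:
the semi-online problem,
the fully online problem with a known number of jobs arriving in random order,
and the fully online problem with known optimal makespan.
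In the first and the third setting, randomization beats every deterministic algorithm for all sufficiently large $m$.
We work in the assignment model, where the outcome of a test is known before the next job is assigned.

In scheduling with testing, a job $J_j$ either runs untested for $u_j$ time, or is tested for $t_j$ time and then runs for a previously unknown time $p_j\le u_j$.
The goal is to minimize the makespan.
Our algorithms are expected $(2+O(m^{-1/12}))$-competitive in the first two settings and expected $(2+O(m^{-1/3}))$-competitive in the third.
The best previous semi-online ratio tends to $2.8019$.
For deterministic algorithms, we prove a semi-online lower bound of $2.1$ when $m\ge 10$, and show that the optimal ratio with known optimum tends to exactly $5/2$.
For the unrestricted fully online problem, we raise the limiting lower bounds from $2$ to $5/2$ for deterministic algorithms and to $118/57>2.07$ for randomized ones.
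\end{abstract}

\section{Introduction}
We study how much randomization helps in {\em multiprocessor scheduling with testing}~\cite{DEM20,AE20,AE21,GCLW23} when there are many machines.

An instance has $n$ jobs $J_1,\ldots,J_n$ and $m$ identical machines.
The scheduler sees the testing time $t_j$ and the upper bound $u_j$ of a job, but not its processing time $p_j\in[0,u_j]$.
It picks a machine, on which the job takes $u_j$ time if untested and $t_j+p_j$ time if tested.
There is no preemption.
The makespan is compared with the makespan $C^*$ of an optimal scheduler that knows every $p_j$ and has the same two options for each job.

In the {\em fully online} problem $P\mid online,t_j,0\le p_j\le u_j\mid C_{\max}$, the jobs are presented one by one and each must be assigned at once.
In the {\em semi-online} problem $P\mid t_j,0\le p_j\le u_j\mid C_{\max}$, all pairs $(t_j,u_j)$ are given at the start and the scheduler chooses the order of assignment.

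The scheduler can lose in two ways.
It may put a job that turns out to be long on a loaded machine, which alone costs a factor of $2$ when $m$ is large.
It may also make wrong testing decisions, which alone costs a factor of $4/3$ even with randomization.
All earlier guarantees for large $m$ pay for both.
We show that a randomized scheduler pays only for the first, provided that it chooses the order, or sees a known number of jobs in random order, or knows $C^*$.

\subsection{Previous work on fully online case}
Let $\varphi=(1+\sqrt5)/2$.
On one machine, the optimal deterministic and randomized ratios are $\varphi$ and $4/3$.
D\"urr et al.~\cite{DEM20} proved this for the {\em uniform testing case}, where all $t_j$ are equal, and Albers and Eckl~\cite{AE20} proved it in general.

For $m\ge2$, Albers and Eckl~\cite{AE21} gave a deterministic $\varphi(2-\frac1m)$-competitive algorithm and a deterministic lower bound of $2$.
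Gong, Chen, Lin and Wang~\cite{GCLW23} gave the first randomized algorithm, whose expected ratio tends to $3.1490$.
For two machines they obtained an expected ratio of $2.1839$ and a deterministic lower bound of $2.2117$, so randomization provably helps there.
Their separation is our starting point.

\subsection{Previous work on semi-online case}
As $m\to\infty$, the deterministic ratio $3.1016$ of Albers and Eckl~\cite{AE21} was lowered to $2.9513$~\cite{GL21} and then to $2.8019$~\cite{GFL}.
The corresponding ratios in the uniform testing case are $3$, $2.8081$ and $2.5276$; see the review in~\cite{GCLW23}.
We know of no better randomized guarantee for large $m$.

The deterministic lower bounds $2-\frac1m$~\cite{AE21} and $2-\frac1{2m}$~\cite{KLL25} both tend to $2$.
The first is also stated for randomized algorithms in~\cite{GCLW23}.
Its instance adapts to the choices of the algorithm, so we include a proof of the limit $2$ against an oblivious adversary.
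A deterministic ratio of $2$ is attainable if the execution of a job may be separated from its test~\cite{AE21}, which is not allowed here.

\subsection{Other related work}
For classical online makespan minimization on many machines, the randomized ratio $1.916$ of Albers~\cite{Alb02} lies above the deterministic lower bound $1.88$ of Rudin~\cite{Rud01}.
The variant with known optimum is the bin stretching problem of Azar and Regev~\cite{AR01}.
The variant with a known number of jobs in random order was studied by Albers and Janke~\cite{AJ21}, who estimate the load from an initial sample.
Rozho\v{n}~\cite{Roz26} used shuffling and sampling to obtain optimal randomized algorithms for total completion time with unit tests on one machine.

We borrow the sampling idea from these works.
We also use three other known ideas: one open bin per class of items~\cite{LL85}, a testing coin that loses a factor of $4/3$~\cite{DEM20,AE20}, and hiding about $\sqrt m$ long jobs among short ones~\cite{SWW95}.

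\subsection{Our results}
Table~\ref{tab} lists the results.
The main one is Theorem~\ref{thm:main}, an expected $(2+O(m^{-1/12}))$-competitive algorithm for the semi-online problem and for random order with known $n$.
It closes the limiting gap between $2$ and $2.8019$ for randomized semi-online algorithms in the assignment model.

\begin{table}[htb]
\centering
\begin{tabular}{l|l|l}
Setting & Deterministic & Randomized\\ \hline
semi-online & $\ge 2.1$ (Thm.~\ref{thm:detsemi}) & $=2$ (Thms.~\ref{thm:main}, \ref{thm:lbtwo})\\
fully online, random order, $n$ known & not studied here & $=2$ (Thms.~\ref{thm:main}, \ref{thm:lbtwo})\\
fully online, $C^*$ known & $=5/2$ (Thm.~\ref{thm:detknown}) & $=2$ (Thms.~\ref{thm:known}, \ref{thm:lbtwo})\\
fully online, unrestricted & $\ge 5/2$ (Thm.~\ref{thm:detknown}) & $\ge 118/57$ (Thm.~\ref{thm:lbfull})
\end{tabular}
\caption{Optimal competitive ratios as $m\to\infty$, for arbitrary testing times in the assignment model.\label{tab}}
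\end{table}

Two new ideas give the ratio $2$.
The first is a randomized packing rule for jobs whose upper bounds are at most a given value $L$.
It keeps every load at most $2L$, while an average machine receives jobs that would occupy the optimal scheduler for about $L$ time or more.
The second concerns jobs with $u_j>L$, for which both testing decisions may be unsafe.
We let the algorithm occasionally overrun on such a job.
In random order, its expected overrun is essentially at most the amount by which these jobs raise the optimum above $L$.

The results have three limitations.
They are asymptotic in $m$, and the error terms, which we have not optimized, are small only for very large $m$.
We give no new algorithm for the unrestricted fully online problem.
Finally, the assignment model matters for the semi-online result.
Albers and Eckl~\cite[Section~2]{AE21} treat the non-preemptive problem as one of assigning jobs to machines, and~\cite{GCLW23} treats semi-online as a special case of fully online; we do the same.
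One could further require that a job starting at time $s$ be chosen using only the tests completed by time $s$.
List scheduling algorithms such as those of~\cite{AE21} meet this requirement, but ours does not.

Section~2 fixes the model and notation.
Section~3 presents the randomized algorithms, Section~4 the lower bounds, and Section~5 the remaining questions.

\section{Preliminaries}
In the {\em assignment model}, an algorithm handles one job at a time.
It irrevocably chooses a machine and whether to test.
If it tests, it learns $p_j$ before handling the next job.
The {\em load} of a machine is the total time of its jobs, and a job {\em starts} at the load that its machine had just before the assignment.

\begin{definition}
Let $C^A(I)$ be the makespan of an algorithm $A$ on an instance $I$.
The (expected) competitive ratio of $A$ is $\sup_I E[C^A(I)]/C^*(I)$.
The instance is fixed before any random choice is made.
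In the random order setting, the expectation is also over a uniformly random arrival order.
\end{definition}

A job with $t_j>u_j$ is always run untested, and we regard it as a job with $t_j=u_j$ and $p_j=0$.
So we assume $t_j\le u_j$ throughout.
The {\em size} of $J_j$ is $\rho_j=\min\{u_j,t_j+p_j\}$, and the {\em volume} of a set of jobs, or of a machine, is the sum of the sizes of its jobs.
We have $t_j\le\rho_j\le u_j$ and
\begin{equation}\label{eq:opt}
\sum_j\rho_j\le mC^*,\qquad \rho_{\max}:=\max_j\rho_j\le C^*.
\end{equation}

A job is {\em bad} if $t_j+p_j>u_j$, and {\em good} otherwise.
A tested good job takes exactly $\rho_j$ time.
A bad job has $\rho_j=u_j$, and takes at most $\rho_j+t_j\le2\rho_j$ time if tested.

\begin{lemma}[\cite{DEM20,AE20}]\label{lem:golden}
Under the {\em golden rule}, which tests $J_j$ if and only if $u_j\ge\varphi t_j$, the job takes at most $\varphi\rho_j$ time.
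\end{lemma}

We use the following {\em next-fit rule} with a capacity $c\ge2$, for a class of jobs whose upper bounds are at most some $\bar u\le1$.
Each job is either {\em marked} for testing or not.
The class has at most one open machine, and a job that finds none opens an empty machine.
Let $s$ be the load of the open machine.
\begin{itemize}
\item An unmarked job is run untested.
\item A marked job is tested if $s+t_j+u_j\le c$. Otherwise it is run untested and the machine is closed.
\item The machine is also closed as soon as its load exceeds $c-\bar u$.
\end{itemize}
The {\em weight} of a job is $w_j=t_j+p_j$ if it is marked, and $w_j=u_j$ otherwise.

\begin{lemma}\label{lem:nf}
Under the next-fit rule, every load is at most $c$, and every closed machine has total weight greater than $c-\bar u$.
\end{lemma}
\begin{proof}
An open machine has load $s\le c-\bar u$, so any job of the class fits untested.
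A job is tested only if it surely fits.
The load of a machine equals its weight unless a marked job $J_j$ is run untested on it.
In that case the weight is at least $s+t_j>c-u_j\ge c-\bar u$.
\end{proof}

\section{Randomized algorithms}
Both of our algorithms fix a value $L$ and use it as the unit of time.
In this unit, a job is {\em narrow} if $u_j\le1$, and {\em wide} if $t_j\le1<u_j$.
We begin with the procedure {\sc Pack} of Figure~\ref{fig:pack}, which schedules narrow jobs online on an unlimited supply of machines.
Its parameter $\eta\le1/10$ is the reciprocal of an integer.

Testing alone is not enough here.
A single tested bad job with $u_j$ just below $1$ can close a machine whose volume is less than $1$.
Step~3 makes up for this by sometimes running two jobs of this kind untested on one machine.

\begin{figure}[htb]
\centering
\framebox{\begin{minipage}{0.93\textwidth}
Procedure {\sc Pack}:\\
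Input: a sequence of narrow jobs;\\
Output: a schedule with all loads at most $2$.\\
Each class below is scheduled separately by the next-fit rule with $c=2$.
\begin{enumerate}
\item The jobs with $u_j\le2/3$ form the {\em small} class, with $\bar u=2/3$.
Each is marked independently with probability $q_j=\min\{1,u_j/(3t_j)\}$, where $q_j=1$ if $t_j=0$.
\item For every other job, round $u_j$ up to a multiple of $\eta$ and mark the job.
The jobs with rounded upper bound $\bar u=1-g$ form three classes:
\[
\text{(a) } t_j\le g,\qquad \text{(b) } g<t_j\le2g,\qquad \text{(c) } t_j>2g.
\]
\item A job of a class (c) that finds no open machine in its class first tosses a coin.
With probability $1-2g$ it opens a machine as usual.
With probability $2g$ it goes to a common {\em pool}, whose jobs are run untested, two per machine.
\end{enumerate}
\end{minipage}}
\caption{The procedure {\sc Pack}.\label{fig:pack}}
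\end{figure}

\begin{lemma}\label{lem:pack}
Fix a sequence of narrow jobs of volume $V$, and let $z>0$.
{\sc Pack} keeps all loads at most $2$.
With probability at least $1-2V/z^2$, it uses at most $(1+2\eta)V+2/\eta+z$ machines.
\end{lemma}
\begin{proof}
Rounding changes only sizes that exceed $2/3$, and by at most $\eta$.
So the rounded jobs have volume $V'\le(1+2\eta)V$.
Below, sizes, loads and badness refer to the rounded jobs; the true loads are no larger.
The load bound follows from Lemma~\ref{lem:nf} and, in the pool, from $u_j\le1$.

Define
\[
Y_j=\begin{cases}
\frac34w_j-\rho_j & \text{if $J_j$ is small},\\
\frac12-\rho_j & \text{if $J_j$ goes to the pool},\\
g & \text{if $J_j$ is bad and opens a machine of a class (c)},\\
-g & \text{if $J_j$ is good and opens a machine of a class (c)},\\
0 & \text{otherwise}.
\end{cases}
\]
We claim that $\sum(\rho_j+Y_j)\ge1$ over the jobs of any closed machine.
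This is clear for a pool machine with two jobs, and follows from Lemma~\ref{lem:nf} for the small class.
Any other closed machine has weight greater than $1+g$, where $0\le g<1/3$.
If it has no bad job, its volume equals its weight and the claim holds.
So suppose it has a bad job, whose size is $1-g$.
\begin{itemize}
\item In class (a), two bad jobs give volume greater than $4/3$.
With only one, the weight exceeds the volume by at most $g$, so the volume exceeds $1$.
\item In class (b), one job has weight at most $1+g$.
Hence there is a second job, of size greater than $g$, and the volume exceeds $1$.
\item In class (c), the volume is at least $1-g$, which suffices if the first job is bad.
If the first job is good, its size exceeds $2g$, so the volume exceeds $1+g$.
\end{itemize}
This proves the claim.

On an open machine the same sum is nonnegative.
Counting the pool, at most $3(\frac1{3\eta}+1)+2\le2/\eta$ machines are open at the end.
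So the number of machines used is at most $V'+\sum_jY_j+2/\eta$.

Next we show that, given all earlier coins, $Y_j$ has mean at most $0$ and variance at most $\rho_j$.
Let $J_j$ be small.
If it is bad, then $E[w_j]\le u_j+q_jt_j\le\frac43\rho_j$.
If it is good and $q_j=1$, then $w_j=\rho_j$.
If it is good and $q_j<1$, then $u_j=3q_jt_j\le3q_j\rho_j$, so
\[
E[w_j]\le\bigl(q_j+3q_j(1-q_j)\bigr)\rho_j\le\tfrac43\rho_j.
\]
Since $0\le\frac34w_j\le1$, the variance of $Y_j$ is at most $E[\frac34w_j]\le\rho_j$.

Now let $J_j$ toss the coin of Step~3.
If it is bad, the mean of $Y_j$ is $2g(g-\frac12)+(1-2g)g=0$.
If it is good, the mean is $2g(\frac12-\rho_j)-(1-2g)g=2g(g-\rho_j)\le0$.
In both cases the second moment is at most $g/2+g^2\le g\le\rho_j$.

Thus $\sum_jY_j$ is bounded above by a sum of martingale differences whose variance is at most $V'\le2V$.
Chebyshev's inequality finishes the proof.
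\end{proof}

When the optimum is known, wide jobs cannot be bad and are easy to handle.

\begin{theorem}\label{thm:known}
There is a randomized fully online algorithm that, given a value $T\ge C^*$, has expected makespan at most $(2+O(m^{-1/3}))T$ for every arrival order.
\end{theorem}
\begin{proof}
For $m<1000$, use the $2\varphi$-competitive algorithm of~\cite{AE21}.
Otherwise let $\eta=1/\lfloor m^{1/3}\rfloor$, and take $L=(1+5\eta)T$ as the unit.
Every size is at most $1$, so every job is narrow or wide, and every wide job is good.
Give the narrow jobs to {\sc Pack}.
Test the wide jobs on machines of their own, opening a new one when the current load exceeds $1$.
All loads are at most $2$, and each closed machine of wide jobs has volume greater than $1$.

The total volume $V$ is at most $m/(1+5\eta)$, so $(1+2\eta)V\le(1-2\eta)m$.
Also $2/\eta+1\le\eta m$.
By Lemma~\ref{lem:pack} with $z=\eta m$, the machines run out with probability at most $2/(\eta^2m)\le2\eta$.
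If they do, test each remaining job on a least loaded machine.
By~\eqref{eq:opt}, the makespan is then at most $2L+4T$.
Hence the expected makespan is at most $2L+8\eta T=(2+18\eta)T$.
\end{proof}

We turn to random order, where $C^*$ is unknown.
A small sample reveals the volume of the instance, but can miss the few largest jobs.
Consider a wide job with $u_j$ slightly above $1$ that starts near time $1$.
If it is run untested and $C^*=1$, the ratio exceeds $2$.
If it is tested and turns out bad with $C^*=u_j$, the ratio is about $2+t_j$.
The algorithm {\sc SamplePack} of Figure~\ref{fig:main} accepts the second risk and keeps it rare.

We may assume $m\ge20^{12}$, using the algorithm of~\cite{AE21} otherwise.
Set
\[
\eta=1/\lfloor m^{1/12}\rfloor,\qquad \eps=\eta^2,\qquad m'=(1-9\eta)m,\qquad \Delta=\eta^3m.
\]
Then $\eta\le1/20$, $m\ge\eta^{-12}$ and $(1-\eta)m'\ge m/2$.

The algorithm first draws $n$ independent labels.
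A label is ``first'' with probability $\eps$, ``second'' with probability $(1-\eps)\eps$, and otherwise a uniform number in $[0,1]$.
It sorts the labels in this order, with the numbers increasing, and gives the $i$-th label to the $i$-th arriving job.
Because the arrival order is uniformly random, the labels of $J_1,\ldots,J_n$ are independent with the same distribution.
Let $S_1$ and $S_2$ be the sets of jobs labeled ``first'' and ``second''.
Every other job $J_j$ is a {\em main} job, and its label $\xi_j$ is its {\em stamp}.

\begin{figure}[htb]
\centering
\framebox{\begin{minipage}{0.93\textwidth}
Algorithm {\sc SamplePack}:\\
Input: $m$, $n$, and $n$ jobs arriving in uniformly random order;\\
Output: a machine and a testing decision for each job.\\
Set aside $\lceil\eta m\rceil$ {\em spare} machines; the others are {\em regular}.
A job sent to the spare machines goes to a least loaded one.
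\begin{enumerate}
\item Test the jobs of $S_1$ on the spare machines, and set
\[
\hat L=\frac{\sum_{J_j\in S_1}\rho_j}{(1-\eta)\eps m'},\qquad L=\max\Bigl\{\hat L,\ \max_{J_j\in S_1}\rho_j\Bigr\},
\]
with $L=0$ if $S_1$ is empty.
\item A later job is a {\em giant} if $t_j>L$ or $L=0$.
Giants always go to the spare machines under the golden rule.
The steps below concern the other jobs, and take $L$ as the unit.
Write $\bar\rho_j=\min\{\rho_j,1\}$.
The {\em type} of a wide job is $\lfloor t_j/\eps\rfloor\in\{0,\ldots,1/\eps\}$.
\item Test the jobs of $S_2$ on the spare machines.
Let $\hat W_k$ be $1/\eps$ times the sum of $\bar\rho_j$ over the wide jobs of type $k$ in $S_2$.
Reserve a {\em group} of $m_k=\lceil\hat W_k+\Delta\rceil$ regular machines for each type $k$.
Set $B=1$.
\item For each main job $J_j$:
\begin{itemize}
\item[4.1] If it is narrow, give it to {\sc Pack}, which uses the unreserved regular machines.
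\item[4.2] If it is wide, assign it to a least loaded machine of its group, whose load is $s_j$.
If $s_j+t_j>1$ and $s_j+u_j\le1+B$, run it untested.
Otherwise test it and set $B=\max\{B,\rho_j\}$.
\end{itemize}
\item If the regular machines run out, or a wide job finds $s_j>1$, {\em abort}:
test the current job and all later ones on the spare machines instead.
\end{enumerate}
\end{minipage}}
\caption{The algorithm {\sc SamplePack}.\label{fig:main}}
\end{figure}

\begin{lemma}\label{lem:inv}
At any moment, a machine in a group with load $\ell$ satisfies $\min\{\ell,1\}\le\sum\bar\rho_j$, where the sum is over its jobs.
\end{lemma}
\begin{proof}
We use induction. Let $J_j$ be added at load $s_j\le1$.
If it is tested and $t_j+p_j\le1$, both the load and the sum grow by $\rho_j$.
If it is tested and $t_j+p_j>1$, then $\bar\rho_j=1$ because $u_j>1$.
If it is untested, the new sum is at least $s_j+t_j>1$.
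\end{proof}

Let $W_k$ be the sum of $\bar\rho_j$ over the wide jobs of type $k$ outside $S_1$.
We call the samples $S_1,S_2$ {\em accurate} if $L=0$, or if
\begin{equation}\label{eq:acc}
\sum_{j=1}^n\min\{\rho_j/L,1\}\le m'\qquad\text{and}\qquad W_k<m_k\le W_k+2\Delta+1\ \text{ for all }k.
\end{equation}

\begin{lemma}\label{lem:sample}
The samples are inaccurate with probability at most $2\eta^4$.
The algorithm aborts with probability at most $3\eta^4$.
\end{lemma}
\begin{proof}
The function $F(x)=\sum_j\min\{\rho_j/x,1\}$ is continuous and non-increasing for $x>0$, and tends to $0$.
If it never exceeds $m'$, the first condition in~\eqref{eq:acc} holds whenever $L>0$.
Otherwise fix $x$ with $F(x)=m'$.
The sum of $\min\{\rho_j/x,1\}$ over $S_1$ has mean $\eps m'$ and variance at most $\eps m'$.
It is therefore at least $(1-\eta)\eps m'$, except with probability $1/(\eta^2\eps m')\le2\eta^8$.
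In that case $L\ge x$, and so $F(L)\le m'$.

Fix $S_1$ with $L>0$ and $F(L)\le m'$.
Each other job lies in $S_2$ independently with probability $\eps$, so $\hat W_k$ has mean $W_k$ and variance at most $W_k/\eps$.
The probability that $|\hat W_k-W_k|\ge\Delta$ for some $k$ is at most $\sum_kW_k/(\eps\Delta^2)\le1/(\eta^8m)\le\eta^4$.
This proves the first statement.

Now fix accurate samples with $L>0$, and fix the stamps.
By Lemma~\ref{lem:inv} and $W_k<m_k$, every group always has a machine of load less than $1$.
The groups take at most
\[
\sum_kW_k+(\eta^{-2}+1)(2\Delta+1)\le\sum_kW_k+3\eta m
\]
machines.
The volume $V$ of the narrow main jobs satisfies $V+\sum_kW_k\le m'$.
By Lemma~\ref{lem:pack} with $z=\eta m$, {\sc Pack} needs at most $V+4\eta m$ machines, except with probability $2\eta^{10}$.
The total is then at most $m'+7\eta m\le m-\lceil\eta m\rceil$, and the algorithm does not abort.
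\end{proof}

For a wide main job, put $\zeta_j=\xi_j+2\eps$.
The next lemma bounds its start in terms of its own stamp.

\begin{lemma}\label{lem:start}
Fix accurate samples with $L>0$.
With probability at least $1-2\eta$, every job $J_j$ assigned to a group satisfies
\begin{equation}\label{eq:start}
s_j\le\zeta_j,\qquad\text{and}\qquad s_j=0\ \text{ if }\ \zeta_j\le t_j.
\end{equation}
\end{lemma}
\begin{proof}
Given the samples, the stamps are independent and uniform.
Fix a type $k$ and a point $x\in\{\eps,2\eps,\ldots,1\}$.
The sum of $\bar\rho_j$ over the main jobs of type $k$ with stamp at most $x$ has mean at most $xm_k$ and variance at most $m_k$.
It exceeds $(x+\eps)m_k$ with probability at most $1/(\eps^2m_k)\le\eta^5$, since $m_k\ge\Delta\ge\eta^{-9}$.

For $k\ge2$, there are at most $W_k/(k\eps)$ main jobs of type $k$, because each has $\bar\rho_j\ge t_j\ge k\eps$.
The number of them with stamp at most $(k-1)\eps$ has mean and variance at most $(1-\frac1k)m_k\le(1-\eps)m_k$.
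It exceeds $m_k$ with probability at most $\eta^5$.

There are at most $(\eta^{-2}+1)^2\le2\eta^{-4}$ events of these two kinds. Suppose none occurs.
Rounding $\xi_j$ up to a grid point and applying Lemma~\ref{lem:inv} to the whole group gives $m_ks_j\le(\xi_j+2\eps)m_k$.
If $\zeta_j\le t_j$, then $k\ge2$ and $\xi_j<(k-1)\eps$.
So $J_j$ is among the first $m_k$ jobs of its group, and finds an empty machine.
\end{proof}

Let $R=\max\{L,\rho_{\max}\}$.
The {\em overrun} $Z$ is the amount by which the largest load in the groups exceeds $L+R$, or $0$ if no load does.
The following lemma is the key step.
It does not depend on the number of bad jobs, because one bad job that is tested early protects against all the smaller ones.

\begin{lemma}\label{lem:over}
We always have $Z\le L$.
Given accurate samples, and with $L>0$ as the unit,
\[
E[Z]\le\delta+5\eta,\qquad\text{where }\delta=\min\{R-1,1/2\}.
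\]
\end{lemma}
\begin{proof}
If $L=0$, there are no groups. So let $L=1$, and note that $1\le B\le R$.
In a group, an untested job ends by $1+B$, and a tested good job ends by $1+\rho_j$.
A job $J_j$ that ends after $1+R$ is therefore tested and bad, and has $u_j=\rho_j\le R$.
It overruns by at most $s_j+t_j-1\le t_j\le1$.
This proves the first statement, and shows that $s_j+t_j>1$.

Since $J_j$ was tested nevertheless, $s_j+u_j>1+B$ held when it arrived.
At that moment, therefore,
\begin{equation}\label{eq:risk}
u_j>B\qquad\text{and}\qquad s_j>\max\{1-t_j,\,2-R\}\ge0.
\end{equation}

Call a wide main job $J_j$ {\em early} if $\zeta_j\le\min\{t_j,1-\delta\}$, and {\em late} if $\zeta_j>\max\{t_j,1-\delta\}$.
Every early job arrives before every late job.
Assume~\eqref{eq:start}.
Then an early job assigned to a group starts at $0$ and is tested.
By~\eqref{eq:start} and~\eqref{eq:risk}, a job that overruns has $\zeta_j>\max\{t_j,1-t_j,2-R\}$.
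Since $1-\delta=\max\{2-R,1/2\}$, this job is late.

Renumber the bad wide main jobs with $t_j\ge\eta$ as $J_1,J_2,\ldots$, in non-increasing order of $u_j$.
If $J_j$ overruns, then no $J_i$ with $i<j$ is early.
Otherwise we would have $B\ge u_i\ge u_j$ when $J_j$ arrives, contrary to~\eqref{eq:risk}.
Jobs with $t_j<\eta$ overrun by less than $\eta$.
Hence, under~\eqref{eq:start},
\begin{equation}\label{eq:sum}
Z\le\eta+\sum_jt_j\,\mathbf 1[J_j\text{ is late}]\prod_{i<j}\mathbf 1[J_i\text{ is not early}].
\end{equation}

Let $a_j$ and $b_j$ be the probabilities that $J_j$ is early and late, without conditioning on~\eqref{eq:start}.
Put $h_j=\min\{t_j,1-\delta\}$, so that $h_j\ge\eta$ and $t_j\le2h_j$.
Then
\[
a_j=h_j-2\eps\ge(1-2\eta)h_j,\qquad b_j\le\min\{1-t_j,\delta\}+2\eps.
\]
We have $t_j\min\{1-t_j,\delta\}\le\delta h_j$.
This is clear if $t_j\le1-\delta$, and otherwise it follows from $t_j(1-t_j)\le(1-\delta)\delta$, as $1-\delta\ge1/2$.
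Therefore
\[
t_jb_j\le(\delta+4\eps)h_j\le\frac{\delta+4\eta^2}{1-2\eta}\,a_j\le(\delta+2\eta)a_j.
\]
By independence of the stamps, the sum in~\eqref{eq:sum} has expectation at most
\[
(\delta+2\eta)\sum_ja_j\prod_{i<j}(1-a_i)\le\delta+2\eta.
\]
The failure of~\eqref{eq:start} adds at most $2\eta$ to $E[Z]$, by Lemma~\ref{lem:start} and $Z\le1$.
\end{proof}

\begin{theorem}\label{thm:main}
{\sc SamplePack} is expected $(2+O(m^{-1/12}))$-competitive for the fully online problem when $n$ is known and the jobs arrive in uniformly random order.
Applied to a random permutation of the jobs, it has the same ratio for the semi-online problem in the assignment model.
\end{theorem}
\begin{proof}
It suffices to prove the first statement. We return to the original unit of time.
Let $Q$ be the final average load of the spare machines.
A job there starts by $Q$.
It takes at most $\varphi R$ time if it is a giant, and at most $t_j+\rho_j\le L+R$ time otherwise.
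The loads of {\sc Pack} are at most $2L\le L+R$.
Hence
\begin{equation}\label{eq:total}
C^A\le\max\{L+R,\varphi R\}+Z+Q.
\end{equation}

We first bound $Q$.
A giant of positive size is larger than every job of $S_1$, so the expected number of such giants is at most $1/\eps$.
Every job on a spare machine takes at most twice its size.
Adding the contributions of the samples, the giants and a possible abort, we get from~\eqref{eq:opt} and Lemma~\ref{lem:sample} that
\[
E[Q]\le\frac2{\eta m}\Bigl(2\eps m+\frac1\eps+3\eta^4m\Bigr)C^*\le5\eta C^*.
\]

Next we claim that
\[
\max\{L+R,\varphi R\}+\min\{R-L,L/2\}\le2R.
\]
This is clear if the maximum is $L+R$.
Otherwise $R>\varphi L$, and $(2-\varphi)R\ge(\varphi-1)L\ge L/2$.
So, by Lemma~\ref{lem:over}, the first two terms of~\eqref{eq:total} have conditional expectation at most $(2+5\eta)R$ for accurate samples.
For inaccurate samples their sum is at most $2R+L$, and we always have $L\le2C^*/\eps$.
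By Lemma~\ref{lem:sample},
\[
E[C^A]\le(2+5\eta)E[R]+(4\eta^2+5\eta)C^*.
\]

Finally, $R\le\max\{C^*,\hat L\}$.
By~\eqref{eq:opt}, the volume of $S_1$ has mean at most $\eps mC^*$ and variance at most $\eps m(C^*)^2$.
So $\hat L$ has mean at most $C^*/((1-\eta)(1-9\eta))$ and standard deviation at most $2\eta^5C^*$.
Thus $E[R]\le(1+O(\eta))C^*$, which gives $E[C^A]\le(2+O(\eta))C^*$.
\end{proof}

\section{Lower bounds on competitive ratios}
We now show that the limit $2$ is optimal in all three settings, and cannot be reached in the unrestricted fully online problem.
We then turn to deterministic algorithms.

\subsection{On expected competitive ratios}
In this subsection $\tau$ is the reciprocal of a fixed positive integer, $o(1)$ refers to $m\to\infty$, and $x^+=\max\{x,0\}$.

\begin{instance}\label{ins:batch}
For positive integers $v$ and $K$, a {\em $(v,K)$-batch} consists of $vm/\tau+2m$ jobs with $t_j=\tau$ and $u_j=K$.
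Independently, each job is {\em long}, with $p_j=K-\tau$, with probability $m^{-1/2}$.
Otherwise it has $p_j=0$.
\end{instance}

\begin{lemma}\label{lem:batch}
Suppose the loads before a $(v,K)$-batch are $\ell_1,\ldots,\ell_m$, and $\sum_i(\Lambda-\ell_i)^+\le vm$.
Then any algorithm, even one that chooses the order of the batch, has makespan at least $\Lambda+K$ with probability at least $1-e^{-\sqrt m}$.
\end{lemma}
\begin{proof}
Each job takes at least $\tau$ time, so at most $(\Lambda-\ell_i)^+/\tau+1$ of them start before $\Lambda$ on machine $i$.
Hence at least $m$ jobs start at $\Lambda$ or later.
When a job is assigned, whether it is long is independent of everything seen so far.
So the first $m$ of these jobs include a long one, except with probability $(1-m^{-1/2})^m\le e^{-\sqrt m}$.
A long job takes $K$ time whether tested or not.
\end{proof}

\begin{theorem}\label{thm:lbtwo}
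Every randomized semi-online algorithm has expected competitive ratio at least $2-o(1)$, even if it is told $C^*$.
The same bound therefore holds for fully online algorithms with random order or with known optimum.
\end{theorem}
\begin{proof}
Take a $(1,1)$-batch and one more job with $t_j=u_j=T:=1+5\tau$, and announce $T$ as the optimum.
With probability $1-o(1)$, at most $\tau m$ jobs are long, so the batch has volume at most $(1+3\tau)m$.
In that case, put the extra job alone on a machine and the long jobs on distinct other machines, and add the remaining jobs greedily.
For large $m$ this shows $C^*=T$.

By Lemma~\ref{lem:batch} with $\Lambda=1$, the makespan of the algorithm is at least $2$ with probability $1-o(1)$; the extra job does not affect the counting there.
By averaging, some fixed instance with $C^*=T$ has expected makespan at least $2-o(1)$.
Now let $\tau\to0$.
\end{proof}

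\begin{theorem}\label{thm:lbfull}
Every randomized algorithm for the unrestricted fully online problem has expected competitive ratio at least $\frac{118}{57}-o(1)$.
\end{theorem}
\begin{proof}
Suppose the ratio is at most a constant $\kappa$ for infinitely many $m$.
First release $m/\tau$ jobs with $t_j=2\tau/3$ and $u_j=4\tau/3$, where each $p_j$ is independently $0$ or $u_j$ with equal probability.
Each job has expected size $\tau$, and takes expected time $4\tau/3$ under either decision.
Let $\mu$ and $H$ be the average and the maximum load after these jobs, and put $b=H-\mu$.
Then $E[\mu]=4/3$.
Moreover $\mu-4/3$ is a sum of martingale differences with total variance $O(1/m)$, so $E|\mu-4/3|=o(1)$.
The expected optimum at this point is at most $1+2\tau$.
Since the input could end here, $E[b]\le(1+2\tau)\kappa-4/3$.

Let $\Lambda=2+\mu\min\{1,2/b\}$. We claim that $\sum_i(\Lambda-\ell_i)^+\le2m$.
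If $b\le2$, then $\Lambda=2+\mu\ge H$ and equality holds.
If $b>2$, then $\Lambda=2H/b<H$.
By convexity $(\Lambda-\ell_i)^+\le\Lambda(1-\ell_i/H)$, and these bounds add up to $2m$.

Now release a $(2,3)$-batch.
Since $\min\{1,2/b\}\ge1-b/8$, Lemma~\ref{lem:batch} gives
\[
E[C^A]\ge3+E[\Lambda]-o(1)\ge5+\frac43\Bigl(1-\frac{E[b]}8\Bigr)-o(1).
\]
With probability $1-o(1)$, there are $o(m)$ long jobs and the total volume is $(3+2\tau+o(1))m$.
Placing the long jobs on distinct machines and the others greedily then gives $C^*\le3+4\tau+o(1)$.
As $C^*$ is always bounded by a constant depending only on $\tau$, the same bound holds for $E[C^*]$.
We have $E[C^A]\le\kappa E[C^*]$.
Letting $m\to\infty$ and then $\tau\to0$ yields $3\kappa\ge\frac{19}3-\frac16(\kappa-\frac43)$, that is, $\kappa\ge118/57$.
\end{proof}

\subsection{On deterministic competitive ratios}
\begin{theorem}\label{thm:detknown}
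For $m\ge2$, every deterministic fully online algorithm has competitive ratio at least $\frac52\cdot\frac m{m+4}$, even if it is told $C^*$.
For $m\ge5$, some deterministic fully online algorithm that is told $C^*$ is $\frac52\cdot\frac m{m-4}$-competitive.
\end{theorem}
\begin{proof}
For the lower bound, announce $T=2+8/m$.
In a first stage, release jobs with $t_j=1$ and $u_j=2$, setting $p_j=2$ if the job is tested and $p_j=0$ otherwise.
A tested job has size $2$ and takes time $3$, and an untested job has size $1$ and takes time $2$.
Stop when the volume is $2m-3$ or $2m-2$.
If some load is at least $5$, end the input with one job having $t_j=u_j=T$.

Otherwise the pair (load, volume) of each machine is $(0,0)$, $(2,1)$, $(3,2)$ or $(4,2)$.
So a machine of load $\ell_i$ and volume $v_i$ satisfies $(3-\ell_i)^+\le\frac32(2-v_i)$.
The integer $\sum_i(3-\ell_i)^+$ is thus at most $4$.
Now release jobs with $t_j=1/m$ and $u_j=T$.
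Set $p_j=0$ as long as the job is assigned to a machine of load less than $3$, which happens at most $4m$ times.
The first job assigned to any other machine gets $p_j=T-1/m$ and ends the input.

In both cases the makespan is at least $5$, and the last job has size $T$.
Offline, the first-stage jobs fit on $m-1$ machines with loads at most $2$.
Adding at most eight jobs of size $1/m$ to each of these machines shows $C^*=T$.
The ratio is at least $5/T$, as claimed.

For the upper bound, take $mC^*/(m-4)$ as the unit, so the total volume is at most $m-4$.
Use four classes, each with at most one open machine.
\begin{itemize}
\item Jobs with $u_j\le7/8$ are marked by the golden rule and follow the next-fit rule with $c=5/2$ and $\bar u=7/8$.
A closed machine has weight greater than $13/8>\varphi$, so its volume exceeds $1$ by Lemma~\ref{lem:golden}.
\item Jobs with $7/8<u_j\le1$ and $t_j<1/2$ are all marked and follow the next-fit rule with $c=5/2$ and $\bar u=1$.
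A closed machine has weight greater than $3/2$.
Its volume exceeds $1$ if it has at most one bad job, and exceeds $7/4$ otherwise.
\item Jobs with $7/8<u_j\le1$ and $t_j\ge1/2$ are run untested, two per machine.
\item Wide jobs are treated as in Theorem~\ref{thm:known}.
\end{itemize}
All loads are at most $5/2$, and every closed machine has volume at least $1$.
So $m$ machines suffice.
\end{proof}

For the semi-online problem we only need some constant above $2$, and we do not optimize it.

\begin{theorem}\label{thm:detsemi}
For $m\ge10$, every deterministic semi-online algorithm has competitive ratio at least $2.1$.
\end{theorem}
\begin{proof}
Take $2m+1$ jobs with $t_j=10$ and $u_j=34$.
For $i=1,\ldots,m$, let $x_i=9+\min\{i,10\}$ and $y_i=29-x_i$.
The adversary gives size $x_i$ to the first job assigned to machine $i$, and size $y_i$ to the second.
Let $J$ be the first job that is assigned as a third job of a machine.
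It starts at time $29$ or later.
The jobs that are still unassigned receive the unused sizes among the $x_i$ and $y_i$.
In both offline schedules below, $x_i$ and $y_i$ share a machine for every $i>10$.

If $J$ is untested, give it size $10$.
Ten machines hold $\{x_1,y_{10},J\}$ and the pairs $\{y_i,x_{i+1}\}$ for $i\le9$, so $C^*\le30$.
The makespan of the algorithm is at least $63$.

If $J$ is tested, give it processing time $34$.
Ten machines hold $\{J\}$, $\{x_1,x_2,x_3\}$, $\{y_8,y_9,y_{10}\}$ and the pairs $\{y_i,x_{i+3}\}$ for $i\le7$, so $C^*\le34$.
The makespan of the algorithm is at least $73$.
Both ratios are at least $2.1$.
\end{proof}

Theorems~\ref{thm:known}, \ref{thm:main}, \ref{thm:detknown} and~\ref{thm:detsemi} give the following separation.

\begin{corollary}
In the assignment model, for all sufficiently large $m$, the optimal randomized ratio is smaller than the optimal deterministic ratio by at least a positive constant.
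This holds both for the semi-online problem and for the fully online problem with known optimum.
\end{corollary}

\section{Conclusion}
In the assignment model, the optimal expected ratio tends to $2$ for the semi-online problem, for random order with known $n$, and for known optimum.
Hidden job lengths alone already force this value, so in these settings a randomized scheduler asymptotically pays nothing extra for its testing decisions.
With known optimum, a deterministic scheduler pays exactly an extra $1/2$ in the limit.

Three questions remain.
The first is to determine the limiting ratios of the unrestricted fully online problem.
By Theorem~\ref{thm:detknown}, any randomized ratio with limit below $5/2$ would give a separation there too.
The second is whether the semi-online ratio $2$ can be reached when each decision may use only the tests completed before the job starts.
The third is how fast the optimal ratios converge as $m$ grows.

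\begin{thebibliography}{99}
\bibitem{Alb02} S.~Albers. On randomized online scheduling. In {\em STOC 2002}, pages 134--143.
\bibitem{AE20} S.~Albers and A.~Eckl. Explorable uncertainty in scheduling with non-uniform testing times. In {\em WAOA 2020}, pages 127--142. arXiv:2009.13316.
\bibitem{AE21} S.~Albers and A.~Eckl. Scheduling with testing on multiple identical parallel machines. In {\em WADS 2021}. arXiv:2105.02052.
\bibitem{AJ21} S.~Albers and M.~Janke. Scheduling in the secretary model. In {\em FSTTCS 2021}.
\bibitem{AR01} Y.~Azar and O.~Regev. On-line bin-stretching. {\em Theoretical Computer Science}, 268:17--41, 2001.
\bibitem{DEM20} C.~D\"urr, T.~Erlebach, N.~Megow, and J.~Mei{\ss}ner. An adversarial model for scheduling with testing. {\em Algorithmica}, 82:3630--3675, 2020.
\bibitem{GCLW23} M.~Gong, Z.-Z.~Chen, G.~Lin, and L.~Wang. Randomized algorithms for fully online multiprocessor scheduling with testing. arXiv:2305.01605, 2023.
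\bibitem{GFL} M.~Gong, J.~Fan, G.~Lin, et al. Multiprocessor scheduling with testing: improved online algorithms and numerical experiments. Ratios as quoted in~\cite{GCLW23}.
\bibitem{GL21} M.~Gong and G.~Lin. Improved approximation algorithms for multiprocessor scheduling with testing. In {\em FAW 2021}.
\bibitem{KLL25} B.~Krekelberg, A.~H.-H.~Liu, F.-H.~Liu, P.~W.~H.~Wong, and X.-O.~Zhang. The power of amortization on minimizing total completion time with explorable uncertainty. arXiv:2503.13357, 2025.
\bibitem{LL85} C.~C.~Lee and D.~T.~Lee. A simple on-line bin-packing algorithm. {\em Journal of the ACM}, 32:562--572, 1985.
\bibitem{Roz26} V.~Rozho\v{n}. Test or run? Scheduling jobs of unknown length. arXiv:2608.30911, 2026.
\bibitem{Rud01} J.~F.~Rudin III. {\em Improved bounds for the on-line scheduling problem}. PhD thesis, University of Texas at Dallas, 2001.
\bibitem{SWW95} D.~B.~Shmoys, J.~Wein, and D.~P.~Williamson. Scheduling parallel machines on-line. {\em SIAM Journal on Computing}, 24:1313--1331, 1995.
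\end{thebibliography}

\end{document}
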